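# Depth-bounded muddy children

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arthaud and Rinard define three semantics, **DPAL**, **EDPAL** and **ADPAL**, for public announcements to agents of bounded modal depth. For one fixed sequence of announcements, they obtain depth bounds of $k-1$ for $k$ muddy children. We determine how far the depth can be lowered by choosing other announcements. We assume that all $k\ge3$ children are muddy and that their depths are commonly known. Announcements are truthful, contain no depth atoms, and mention mud only through what children know about their own foreheads.

The least bound on all depths that allows one child to learn that it is muddy is $k-1$ in EDPAL, $\lceil(\sqrt{8k-7}-1)/2\rceil$ in ADPAL, and $\min(k-1,3)$ in DPAL. For every child to learn, the values are $k-1$, $\lceil2\sqrt{k-2}\,\rceil$ and $\min(k-1,4)$. Thus DPAL, which was designed to prevent knowledge leakage, is the one semantics in which constant depth suffices.

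For the original sequence of announcements in DPAL, we also give a necessary and sufficient condition on arbitrary depth functions. It corrects one clause of the published lower bound.

## 1 Introduction

The muddy children problem is a standard illustration of nested knowledge: with $k$ muddy children, the usual solution passes through $k-1$ levels of reasoning about other children [3]. It is therefore a natural test for a logic of agents who can handle only a limited number of levels.

Arthaud and Rinard [1] introduce such a logic. Each agent has a depth, which limits the formulas it can know and is spent on announcements. In their main semantics, DPAL, an agent that cannot afford an announcement remains unsure whether it took place. They prefer DPAL to two alternatives: in EDPAL an agent that overspends loses all its knowledge, and in ADPAL information leaks from deep agents to shallow ones. For children who declare their ignorance one at a time, they give a sufficient and a necessary condition on depths [1, Theorems 6.1 and 6.2]. Both require depth $k-1$ of the child who draws the conclusion.

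We ask how much depth is needed when the announcements and the commonly known depths can both be chosen. Some restriction is necessary, since the father could simply say who is muddy. We allow any truthful announcement built from the statements "child $a$ knows that it is muddy" and "child $a$ knows that it is clean" (Section 2). This includes every announcement used in [1, Section 6] after the father's initial one. Table 1 gives the exact answer.

| Semantics | One child learns | Every child learns |
|---|---|---|
| EDPAL | $k-1$ | $k-1$ |
| ADPAL | $\lceil(\sqrt{8k-7}-1)/2\rceil$ | $\lceil2\sqrt{k-2}\,\rceil$ |
| DPAL | $\min(k-1,3)$ | $\min(k-1,4)$ |

*Table 1: Least possible depth of the deepest child, for $k\ge3$ children who are all muddy, with commonly known depths and the announcements of Definition 2.*

In DPAL, children of depths 2 and 3 solve arbitrarily large instances (Section 3). The child who learns hears a single announcement, of depth 2. All but two of the announcements are heard by nobody at the actual state. They work by changing what shallow children consider possible.

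In ADPAL, children of different depths spend their budgets at different times, which gives a quadratic saving and no more. EDPAL allows no saving (Section 4).

Finally, we return to the announcements of [1] and allow depths to vary between states (Section 5). We close the gap between the two conditions of [1] for DPAL. The concluding child needs depth $k-1$, but, contrary to [1, Theorem 6.2], it need not know this.

**Related work** The closest results are those of [1], from which we take all three semantics. Their Proposition 6.4 exhibits one step of leakage in ADPAL with three children, and Section 4 measures how far such leakage can accumulate. They also observe that, in DPAL, an agent who misses an announcement can lose its certainty about the ignorance of others [1, Section 3.1]. Our DPAL construction uses that loss to carry information.

Kline [5] finds minimal epistemic structures for three muddy children in the logic of Kaneko and Suzuki [4]. Zhang, Ham and Holliday [8] and Top et al. [6] use bounded variants of public announcement logic to model human play in a card game. Bolander, Burigana and Montali [2] search for epistemic plans that require the least reasoning depth of the planning agent. These works use other semantics, and we know of no earlier sublinear depth bound for the problem studied here. Two of our tools adapt standard arguments: counting muddy children [3] in Lemma 2.3, and invariance of updates under bisimulation [7] in Lemma 2.2.

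## 2 Dialogues between depth-bounded children

We first recall the logic of [1]. Formulas are built from atoms with $\neg$, $\wedge$, $K_a$, $K_a^\infty$ and announcements $[\varphi]\psi$. Among the atoms are depth atoms such as $P_a^d$, which says that $a$ has depth at least $d$. The modal depth $d(\varphi)$ is $0$ for atoms, is unchanged by negation, and is the maximum over the conjuncts of a conjunction. Each knowledge operator adds $1$, and $d([\varphi]\psi)=d(\varphi)+d(\psi)$.

A model is an **S5** model with a depth $d(a,u)\in\mathbb N$ for each agent $a$ and state $u$. The operator $K_a^\infty$ is ordinary knowledge. The formula $K_a\varphi$ holds at $u$ when $K_a^\infty\varphi$ holds and $d(a,u)\ge d(\varphi)$. We say that $a$ **hears** an announcement $\varphi$ at $u$ if $d(a,u)\ge d(\varphi)$.

**Definition 1** ([1, Definitions 3–5]). Announcing $\varphi$ changes a model as follows.

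- **DPAL.** Every state $u$ has a *negative copy* with the same depths. If $\varphi$ holds at $u$, it also has a *positive copy*, in which the agents who hear $\varphi$ at $u$ lose $d(\varphi)$ of their depth. Copies keep their valuation. The new relation $\sim_a$ is the least equivalence relation that relates copies of the same sign of $a$-related states, and relates the two copies of $u$ whenever both exist and $a$ does not hear $\varphi$ at $u$.
- **EDPAL.** The states falsifying $\varphi$ are deleted. All depths decrease by $d(\varphi)$ and may become negative.
- **ADPAL.** All states remain. Wherever $a$ hears $\varphi$, it loses $d(\varphi)$ of its depth and loses its links to states where $\varphi$ has the other truth value.

The formula $[\varphi]\psi$ holds at $u$ if $\varphi$ fails at $u$ or $\psi$ holds at $u$ after the update. In DPAL, $\psi$ is evaluated at the positive copy. We write $\langle\varphi\rangle\psi$ for $\neg[\varphi]\neg\psi$.

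Let $A=\{0,\dots,k-1\}$ be the set of children. The initial states are the nonempty sets $x\subseteq A$, and the atom $m_a$ holds at $x$ when $a\in x$. We write $x-a$ for $x\setminus\{a\}$, and put $x\sim_a y$ when $x-a=y-a$. As in the proofs of [1, Section 6], the actual state is $s=A$.

Until Section 5, depths are commonly known: $d(a,x)=\delta(a)$ for a **profile** $\delta:A\to\mathbb N$. Without this assumption, one could choose depths that encode who is muddy.

**Definition 2.** The **basic** formulas of child $a$ are $K_am_a$ and $K_a\neg m_a$. The **discreet** formulas are given by
$$\psi::=K_am_a\mid K_a\neg m_a\mid\neg\psi\mid\psi\wedge\psi\mid K_a\psi\mid K_a^\infty\psi\mid[\psi]\psi .$$
A **dialogue** is a sequence $\psi_1,\dots,\psi_t$ of discreet formulas, each true at the actual state when it is announced. It **informs** $a$ if $\langle\psi_1\rangle\cdots\langle\psi_t\rangle K_am_a$ holds at $s$.

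Every discreet formula has depth at least 1. Those of depth 1 are Boolean combinations of basic formulas. One of them is
$$\nu=\bigwedge_{a\in A}\neg K_am_a ,$$
which says that no child knows that it is muddy.

**Theorem 2.1.** *Let $k\ge3$. In each semantics, the least value of $\max_a\delta(a)$ over profiles for which some dialogue informs child $0$, respectively every child, is given by Table 1. The upper bounds use neither $K_a^\infty$ nor nested announcements.*

The proof occupies Sections 3 and 4. We prepare it with some notation and two lemmas, proved in Appendix A.

Given $\psi_1,\dots,\psi_t$, let $e_i=d(\psi_i)$, and let $N_i$ be the model after $i$ announcements. We write its states as $(x,w)$, where the **history** $w$ is a subset of $[i]=\{1,\dots,i\}$. In DPAL, $w$ lists the steps at which the positive copy was taken, so a negative copy keeps the name of its original. In the other semantics, $w=[i]$. The actual state of $N_i$ is $(s,[i])$, and "hears" refers to the actual state unless another is named.

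For a history $w$, define $H_a(w)\subseteq w$ as follows. Start with the budget $\delta(a)$ and scan $w$ in increasing order. Include $j$, and pay $e_j$, whenever the remaining budget is at least $e_j$. These are the announcements that $a$ hears in that history.

**Lemma 2.2.** *In DPAL, for every profile and sequence of announcements:*

1. *The depth of $a$ at $(x,w)$ is $\delta(a)-\sum_{j\in H_a(w)}e_j$. Two states satisfy $(x,w)\sim_a(y,v)$ if and only if $x\sim_ay$ and $H_a(w)=H_a(v)$.*
2. *The basic formulas of $a$ keep their truth values from a state to its negative copy. They also keep them at its positive copy if $a$ does not hear the announcement at that state.*
3. *If the first $p$ announcements of a dialogue are heard by every child and the next by none, then deleting that next announcement gives a dialogue informing the same children.*

**Lemma 2.3.** *In any of the three semantics, let $\psi_1,\dots,\psi_i$ be a dialogue and let $r=1+e_1+\dots+e_i$. Then, in $N_i$:*

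1. *All basic formulas are false at every state $(x,w)$ with $|x|>r$.*
2. *Every $(x,[i])$ with $|x|\ge r$ is a state, and two such states are $a$-related whenever their sets are.*

*In particular, a dialogue that informs some child has total depth $\sum_je_j\ge k-1$.*

Thus the total depth of the announcements cannot be reduced. The semantics differ in how much of it a single child must pay. In the classical solution, every child pays all of it.

**Proposition 2.4.** *In all three semantics, if every child has depth $k-1$, then $k-1$ announcements of $\nu$ inform every child.*

*Proof.* Every child hears every announcement. The states that satisfied all announcements so far, taking positive copies in DPAL, therefore have no links to other states. After $i$ announcements they are the sets of size greater than $i$, since among these $\nu$ fails exactly at size $i+1$. After $k-1$ announcements only $s$ is left, and all depths there are $0$. ∎

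## 3 Depth bounds in DPAL

We begin with an example for $k=9$. Give children 2 and 5 depth 3, give the others depth 2, and announce
$$K_6K_7\neg K_8m_8,\qquad K_3K_4\neg K_5m_5,\qquad K_1\neg K_2m_2 .$$
The first announcement exhausts children 2 and 5, so nobody hears the second. However, child 1 considers possible a history in which only the second announcement took place. In that history child 2 hears it, and at $\{2,\dots,8\}$ learns that it is muddy.

The third announcement is therefore false at $\{1,\dots,8\}$ in every history. Child 0 hears it and learns that it is muddy. The general construction runs such a chain for all children at once.

**Theorem 3.1 (Upper bound).** *Let $k\ge5$. In DPAL, some profile with values in $\{2,3\}$ admits a dialogue informing child $0$. Some profile with values in $\{2,4\}$ admits a dialogue informing every child.*

*Proof.* Write $k-3=g_1+\dots+g_q$ with each $g_i\in\{2,3\}$. Put $g_{q+1}=2$ and $r_i=1+g_1+\dots+g_i$, so that $r_0=1$ and $r_{q+1}=k$.

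Choose $q+1$ children other than $0$ and call them *deep*. They have depth 3 for the first claim and depth 4 for the second. The set $L$ of the other $k-q-1$ children, called *shallow*, has depth 2. For $1\le i\le q$, let
$$\psi_i=\begin{cases}\bigwedge_{b,c\in L}K_bK_c\nu&\text{if }g_i=3,\\[2pt] \bigwedge_{c\in L}K_cK_c\nu&\text{if }g_i=2,\end{cases}
\qquad\text{and let}\qquad\psi_{q+1}=\bigwedge_{c\in L}K_c\nu .$$

The first $q$ announcements have depth 3. In $N_0,\dots,N_q$, a shallow child therefore has depth 2 everywhere and cannot distinguish any two histories, by Lemma 2.2(1). Moreover, $(y,\emptyset)$ is a state for every nonempty $y$.

For $0\le i\le q$, let $B_i$ be the family of sets $x$ such that $\nu$ fails at some state $(x,w)$ of $N_i$. Let $F_{i+1}$ be the family of sets reachable from $B_i$ in at most $g_{i+1}-1$ steps along relations of shallow children. By the preceding paragraph,
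$$(N_i,(x,w))\not\models\psi_{i+1}\iff x\in F_{i+1}.\tag{1}$$

*The announcements are truthful.* We show by induction that the sets in $B_i$ have size at most $r_i$, so that the sets in $F_{i+1}$ have size less than $r_{i+1}$. By the induction hypothesis, which is vacuous for $i=0$, all sets in $F_1,\dots,F_i$ have size less than $r_i$. By (1), every $(y,w)$ with $|y|\ge r_i$ and $w\subseteq[i]$ is then a state of $N_i$. If $|x|>r_i$, each child $a$ considers $(x-a,w)$ possible at $(x,w)$, so $x\notin B_i$. This completes the induction. In particular, $s$ belongs to none of $F_1,\dots,F_{q+1}$.

*Every $s-a$ belongs to $F_{q+1}$.* List the children other than $a$ in the following order:

- one child $z$ of either kind;
- for each $i=1,\dots,q$, first $g_i-1$ shallow children and then a deep child $f_i$;
- one last shallow child.

Apart from $z$, this uses $q$ deep and $k-q-2$ shallow children. That is one fewer of each kind than there are in $A$, so the list exists with $z$ of the kind opposite to $a$.

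Let $x_i$ consist of the first $r_i$ children in the list. We claim that $x_i\in B_i$ for $i\le q$. This holds for $x_0=\{z\}$, where $z$ knows that it is muddy. If $x_{i-1}\in B_{i-1}$, adding the next $g_i-1$ children shows that $x_i-f_i\in F_i$. On the other hand, $x_i\notin F_i$ because $|x_i|=r_i$. Hence $(x_i,\{i\})$ is a state of $N_i$.

We have $H_{f_i}(\{i\})=\{i\}$. Every state that $f_i$ considers possible at $(x_i,\{i\})$ therefore has $i$ in its history, and by (1) its set is not $x_i-f_i$. So $f_i$ knows there that it is muddy, and $x_i\in B_i$. This proves the claim. Adding the last shallow child to $x_q$ gives $s-a\in F_{q+1}$.

*The children learn.* Every shallow child $c$ hears $\psi_{q+1}$. No state with set $s-c$ has $q+1$ in its history, so $c$ is informed. This proves the first claim.

For the second, append $\psi_{q+2}=K_0m_0$, which is now true at the actual state. A deep child $a$ has depth 1 after $\psi_1$ and hears none of $\psi_2,\dots,\psi_{q+1}$. It therefore hears $\psi_{q+2}$.

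At any state $(s-a,w)$ of $N_{q+1}$ we have $q+1\notin w$, so $H_0(w)=\emptyset$. Child 0 then considers $(s-a-0,\emptyset)$ possible, and $\psi_{q+2}$ is false. Hence the last announcement informs $a$. The shallow children remain informed, since they still know that $\psi_{q+1}$ took place. ∎

**Theorem 3.2 (Lower bound).** *In DPAL, let $D=\max_a\delta(a)$. Suppose that $D\le2$ and some dialogue informs child $0$, or that $D\le3$ and some dialogue informs every child. Then $k\le D+1$.*

*Proof.* Suppose that $k\ge D+2$, and take a shortest dialogue with the stated effect. By Lemma 2.2(2), an uninformed child of depth 0 stays uninformed.

Let $\psi_1,\dots,\psi_p$ be the longest prefix heard by every child, and let $T\le D$ be its total depth. By Lemma 2.3 nobody is informed yet, so there is a next announcement, of some depth $e$. Some child misses it, by the choice of $p$. Some child hears it, by Lemma 2.2(3) and minimality. Hence
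$$T+e\le D\le k-2,$$
and nobody is informed after it either. Every child who is to be informed must therefore still have positive depth. This leaves three cases.

- Child 0 is to be informed, $D\le2$, and it hears the announcement. Then $T+e+1\le2$, so $T=0$, $e=1$ and $D=2$.
- Child 0 is to be informed, $D\le2$, and it misses the announcement. Then $e\ge2$, so $T=0$ and $e=D=2$.
- Every child is to be informed and $D\le3$. A child who misses the announcement gives $e\ge2$, and one who hears it gives $T+e+1\le D$. So $T=0$, $e=2$ and $D=3$.

In each case $p=0$ and $k\ge4$. After $\psi_1$, all depths at the actual state are at most 1, and child 0 has depth exactly 1. If child 0 heard $\psi_1$, then $e_1\le D-1\le k-3$.

Child 0 must hear a later announcement. Let $\psi_j$ be the first announcement of depth 1 with $j\ge2$. Nobody hears those between $\psi_1$ and $\psi_j$. Since $e_1\le k-2$, Lemmas 2.3 and 2.2(2) show that all basic formulas are false at the actual state of $N_{j-1}$.

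Put $w=\{1\}$ if child 0 heard $\psi_1$, and $w=\emptyset$ otherwise. By Lemma 2.3, applied to $N_1$ or $N_0$ respectively, $(s-0,w)$ is a state at which all basic formulas are false. Taking negative copies, the same is true in $N_{j-1}$.

The formula $\psi_j$ is a Boolean combination of basic formulas and holds at the actual state. It therefore holds at $(s-0,w)$ as well. By Lemma 2.2(1),
$$(s,[j])\sim_0(s-0,\,w\cup\{j\}).$$
Child 0 is now uninformed and has depth 0, a contradiction. ∎

Theorems 3.1 and 3.2, together with Proposition 2.4, give the DPAL row of Table 1.

**Proposition 3.3.** *In DPAL, if all children have the same depth $D$ and some dialogue informs a child, then $D\ge k-1$.*

*Proof.* Each announcement is heard by all children or by none. By Lemma 2.2(3), every announcement of a shortest such dialogue is heard by all. Its total depth is thus at most $D$, and Lemma 2.3 applies. ∎

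**Discussion** Additional depth can make the problem unsolvable. For $k\ge5$, raise the shallow children in the first profile of Theorem 3.1 from depth 2 to depth 3. By Proposition 3.3, no dialogue then informs anybody.

Theorem 3.1 does not conflict with the knowledge preservation properties (KP) and (KP') of [1]. Their hypotheses exclude what a shallow child knows about a child who hears the announcement. The states at which the shallow child loses such knowledge depend on the content of the announcement it missed, and the next announcement can refer to those states. The process can be repeated indefinitely because the deep children keep their whole budget in the empty history.

## 4 Depth bounds in the alternate semantics

The EDPAL row of Table 1 follows from Proposition 2.4 and the next statement.

**Proposition 4.1.** *In EDPAL, if a dialogue informs $a$, then $\delta(a)\ge k-1$.*

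*Proof.* The formula $K_am_a$ requires the final depth $\delta(a)-\sum_ie_i$ to be nonnegative. Apply Lemma 2.3. ∎

We turn to ADPAL. Depths remain independent of the state, and we omit histories. The $a$-link between $x$ and $x-a$ is cut exactly when $a$ hears an announcement with different truth values at its two ends.

Fix a profile and positive integers $e_1,\dots,e_t$ with sum $k-1$. Put $r_i=1+e_1+\dots+e_i$. Let $\delta_i(a)$ be the depth of $a$ just before step $i$, when the announcements have these depths. Define $\psi_i$ as the conjunction of all formulas
$$K_{b_{e_i-1}}\cdots K_{b_1}\nu\qquad\text{such that }\delta_i(b_j)\ge j\text{ for every }j.\tag{2}$$
For $e_i=1$ this is just $\nu$.

**Definition 3.** In an ordering of the $k$ children, *block $i$* consists of positions $r_{i-1}+1,\dots,r_i$. The ordering is a **relay** if, for all $i$ and $j$, the $j$-th child $b$ of block $i$ satisfies $\delta_i(b)\ge j$. The child in position $k$ is exempt from this requirement.

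**Lemma 4.2.** *Suppose a relay exists, and let $x_m$ be the set of its first $m$ children. Then $\psi_1,\dots,\psi_t$ is a dialogue in ADPAL. In $N_{t-1}$, the formula $\psi_t$ is false at $x_m$ for $r_{t-1}\le m\le k-1$.*

*Proof.* The first $e_i-1$ children of block $i$, in order, supply a conjunct $\chi_i$ of the form (2). Hence $d(\psi_i)=e_i$. Applying Lemma 2.3 inductively, $\nu$ holds in $N_{i-1}$ at all sets of size greater than $r_{i-1}$. The depth requirements in (2) are met, so $\psi_i$ holds at all sets of size at least $r_i$, including $s$.

We show by induction that $\nu$ fails at $x_{r_{i-1}}$ in $N_{i-1}$. For $i=1$ this set is a singleton. Assume the statement for $i$. By Lemma 2.3, the links along
$$x_{r_{i-1}},\ x_{r_{i-1}+1},\ \dots,\ x_{r_i-1}$$
are intact. Following these links, and using reflexivity for any remaining outer operators, we see that $\chi_i$ fails at each of these sets. For $i=t$ this is the conclusion.

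For $i<t$, the last child of block $i$ hears $\psi_i$, which is true at $x_{r_i}$ and false at $x_{r_i-1}$. That child then knows at $x_{r_i}$ that it is muddy, so $\nu$ fails there in $N_i$. ∎

**Theorem 4.3 (Upper bound).** *In ADPAL, let $k\ge3$. If $k-1\le D(D+1)/2$, some profile bounded by $D$ admits a dialogue informing child $0$. If $k-2\le\lfloor D^2/4\rfloor$, some profile bounded by $D$ admits a dialogue informing every child.*

*Proof.* For the first claim, write $k-1$ as a sum of integers $D\ge e_1>\dots>e_t\ge1$. Order the children with child 0 last. Give the first child depth 0 and the children of block $i$ depth $e_i$. They hear nothing before step $i$, so the ordering is a relay. Child 0 hears $\psi_t$, which is false at $s-0$ by Lemma 4.2.

For the second claim we use the identity
$$\lfloor D^2/4\rfloor=(D-1)+\lfloor(D-2)^2/4\rfloor.\tag{3}$$
Every positive integer $m\le\lfloor D^2/4\rfloor$ is a sum of integers in $[1,D-1]$ that differ pairwise by at least 2. Indeed, either $m\le D-1$, or we take the part $D-1$ and apply induction using (3).

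Write $k-2$ in this way. If the smallest part is 1, raise it to 2. Otherwise append a part 1. We obtain $e_1>\dots>e_t$ with sum $k-1$ such that
$$e_t\in\{1,2\},\qquad 2\le e_i\le D-1\ \ (i<t),\qquad e_i-e_{i+1}\ge2\ \ (i<t-1).$$

Partition the children into groups. For $i<t$, the group $G_i$ has $e_i$ children of depth $e_i+1$. The group $G_t$ has $e_t+1$ children of depth $e_t$. Since $k\ge3$ forces $D\ge2$, all depths are at most $D$.

The members of $G_i$ hear nothing before step $i$. For $i<t$, they have depth 1 after that step and hear nothing else before step $t$. In particular, $\delta_i(b)\ge1$ for all $b$ and all $i\le t$.

Every child $a$ is last in some relay. For $i<t$, fill all but the first position of block $i$ from $G_i\setminus\{a\}$. If $e_t=2$, put some $c\in G_t\setminus\{a\}$ in position $k-1$. The remaining positions before the last require depth at most 1 and can be filled arbitrarily. By Lemma 4.2, $\psi_t$ is false at every $s-a$, so it informs every child who hears it. If $e_t=1$, we are done.

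If $e_t=2$, the members of $G_t$ are informed, and we append the announcement $\bigwedge_{c\in G_t}K_cm_c$. Let $a\notin G_t$, and let $c$ precede $a$ in its relay. The only announcement that $c$ has heard is $\psi_t$, which by Lemma 4.2 was false at both $s-a$ and $s-a-c$. The $c$-link between these sets is intact, so the appended announcement is false at $s-a$. Child $a$ has depth 1, hears it, and is informed. ∎

**Theorem 4.4 (Lower bound).** *In ADPAL, let all depths be at most $D$. If a dialogue informs some child, then $k-1\le D(D+1)/2$. If it informs every child, then $k-2\le\lfloor D^2/4\rfloor$.*

*Proof.* An announcement heard by nobody leaves the model unchanged, so we delete all such announcements.

Let $m$ be the largest depth before a remaining announcement of depth $e$. Then $1\le e\le m$, and afterwards all depths are at most $\max(m-e,e-1)\le m-1$. The total depth is therefore at most $D+(D-1)+\dots+1$. Lemma 2.3 gives the first claim.

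For the second, let $p$ be least such that $e_1+\dots+e_p\ge k-1$. By Lemma 2.3, nobody is informed before any of these $p$ announcements. All depths must be positive at those times, since a child of depth 0 never loses another link.

We show by induction on $p$ that any $p$ announcements, each heard by somebody and each made while all depths lie in $[1,D]$, have total depth at most $f(D)=\lfloor D^2/4\rfloor+1$. For $p=1$ we have $e_1\le D\le f(D)$. For $p>1$, a child who hears $\psi_1$ keeps positive depth, so $e_1\le D-1$ and $D\ge2$.

- If $e_1=1$, everybody hears $\psi_1$. The total is at most $1+f(D-1)\le f(D)$.
- If $e_1\ge2$, all depths afterwards are at most $\max(D-e_1,e_1-1)\le D-2$. By (3), the total is at most $(D-1)+f(D-2)=f(D)$.

Hence $k-1\le f(D)$. ∎

Solving these inequalities for $D$ gives the ADPAL row of Table 1 and completes the proof of Theorem 2.1.

## 5 Ambiguous depths

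We now allow an arbitrary depth function $d(a,x)$, and fix the announcements to those of [1]:
$$\varphi_k=\langle\neg K_{k-1}m_{k-1}\rangle\cdots\langle\neg K_1m_1\rangle K_0m_0 .$$
Let $u_i=\{i,\dots,k-1\}$, so that $u_0=s$ and $u_k=\emptyset$.

**Theorem 5.1.** *In DPAL, for $k\ge2$ and any depth function, $\varphi_k$ holds at $s$ if and only if, for every $0\le i\le k-2$,*
$$d(i,u_i)\ge k-1-i\qquad\text{and}\qquad d(i,u_{i+1})\ge k-2-i.\tag{$C_i$}$$

*Proof.* By Definition 1, states $(x,w)$ and $(y,w)$ are $a$-related whenever $x\sim_ay$. We prove the following statements about $N_p$, where $p=k-1-i$, by downward induction on $i$.

(a) Every $(x,w)$ with $x\not\subseteq u_{i+1}$ and $w\subseteq[p]$ is a state.

(b) $K_im_i$ holds at $(u_i,w)$ if and only if $w=[p]$ and $C_i,\dots,C_{k-2}$ hold.

Statement (a) implies that $K_im_i$ fails at $(x,w)$ whenever $x\not\subseteq u_i$, since $(x-i,w)$ is then a state. In particular, all the announcements are truthful, and (b) for $i=0$ is the theorem.

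Both statements are immediate for $i=k-1$. Let $i<k-1$. Announcement number $p$ is $\neg K_{i+1}m_{i+1}$, so (a) follows from (a) for $i+1$ and the consequence just noted.

By the induction hypothesis, all pairs $(u_i,w)$ and $(u_{i+1},w)$ with $w\subseteq[p]$ are states, except possibly $(u_{i+1},[p])$. That pair is missing exactly when $C_{i+1},\dots,C_{k-2}$ hold. Thus $K_im_i$ can hold at $(u_i,w)$ only if $w=[p]$ and those conditions hold. We assume both, and show that $K_im_i$ is then equivalent to $C_i$.

Suppose $C_i$ holds. Child $i$ hears each of the first $p-1$ announcements at the successive positive copies of both $u_i$ and $u_{i+1}$. Its class after them is therefore
$$\{(u_i,[p-1]),\ (u_{i+1},[p-1])\}.$$
At step $p$ only the first of these states has a positive copy, and child $i$ hears the announcement there. The resulting class is a singleton, so $K_im_i$ holds.

Suppose $C_i$ fails. Choose $y\in\{u_i,u_{i+1}\}$ at which its inequality fails, and put $j=d(i,y)+1$. Then $j\le p$, and $j<p$ if $y=u_{i+1}$. So $(y,[j])$ is a state. Child $i$ has depth 0 at $(y,[j-1])$, and hence in $N_j$,
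$$(u_i,[j])\sim_i(y,[j])\sim_i(y,[j-1])\sim_i(u_{i+1},[j-1]).$$
The two ends have positive copies at all remaining steps. This gives $(u_i,[p])\sim_i(u_{i+1},[p]\setminus\{j\})$, so $K_im_i$ fails. ∎

The condition can be written without announcements. Put $\Theta_{k-1}=\top$ and
$$\Theta_i=P_i^{k-1-i}\wedge K_i\bigl(\neg m_i\to(P_i^{k-2-i}\wedge\Theta_{i+1})\bigr).$$
The argument of $K_i$ has depth $k-2-i$, so the first conjunct covers its depth requirement. Thus $\Theta_i$ holds at $u_i$ exactly when $C_i,\dots,C_{k-2}$ hold, and $\varphi_k\leftrightarrow\Theta_0$ holds at $s$.

**Discussion** Theorem 6.2 of [1] asserts in particular that $\varphi_k\to K_0P_0^{k-1}$. This fails for every $k\ge2$. Take $d(0,u_1)=k-2$ and all other depths equal to $k-1$. Then every $C_i$ holds, but $K_0P_0^{k-1}$ does not. The proof in [1] uses a positive copy of $u_1$, which need not exist at the last announcement. By Theorem 5.1, the correct consequence at $s$ is
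$$\varphi_k\to P_0^{k-1}\wedge K_0P_0^{k-2}.$$

**Conclusion** With commonly known depths and discreet announcements, informing one of $k$ muddy children takes total announcement depth at least $k-1$ in all three semantics. The depth required of the deepest child is nevertheless linear in EDPAL, of order $\sqrt k$ in ADPAL, and constant in DPAL. A bound on the depths of DPAL agents therefore does not bound the length of the chain of reasoning whose conclusion they can learn.

## A Proofs for Section 2

*Proof of Lemma 2.2.* We prove (1) by induction on the number of announcements. Let $C$ be an $a$-class of $N_{i-1}$. By the induction hypothesis, $a$ has a single depth on $C$.

If that depth is at least $e_i$, the two copies of $C$ remain separate. On the positive copy, $H_a$ gains $i$ and the depth falls by $e_i$. Otherwise, each positive copy is linked to its negative copy. The copies of $C$ then form one class, and neither $H_a$ nor the depth changes. This proves (1).

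In either situation of (2), the new class contains the negative copy of $C$ and consists of copies of states of $C$. The same sets $x$ therefore occur in it as in $C$. Depths in DPAL are nonnegative, so these sets determine the basic formulas of $a$.

For (3), we first check that DPAL formulas are invariant under bisimulations that preserve valuations and depths. We use induction on formulas, for all models at once. Only the case $[\varphi]\psi$ needs attention.

After announcing $\varphi$, copies of $u$ and $v$ are $a$-related exactly when $u\sim_av$ and one of the following holds:

- the copies have the same sign;
- the class of $u$ contains a $\varphi$-state where $a$ has depth below $d(\varphi)$.

By the induction hypothesis for $\varphi$, the second condition and the existence of a positive copy agree at bisimilar states. Relating copies of the same sign of bisimilar states is therefore a bisimulation of the updated models. The induction hypothesis for $\psi$ finishes the case.

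Under the assumptions of (3), part (1) shows that every state connected to $(s,[p])$ has history $[p]$. So nobody hears $\psi_{p+1}$ anywhere in this component. The update preserves all depths there and, for every child, links each positive copy to its negative copy. Sending copies to their originals is thus a bisimulation that matches the actual states of $N_{p+1}$ and $N_p$. By invariance, the remaining announcements are truthful from both states and inform the same children. ∎

*Proof of Lemma 2.3.* Fix a semantics and a profile. Consider all models obtained from the initial one by updates with discreet formulas, truthful or not. In each, depths depend only on the history, and $(x,w)\sim_a(y,v)$ implies $x\sim_ay$.

Call such a model **$r$-uniform**, for $r\ge1$, if there are a set $W$ of histories and reflexive relations $\approx_a$ on $W$ such that:

- the states with $|x|\ge r$ are exactly the pairs $(x,w)$ with $|x|\ge r$ and $w\in W$;
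- for two such states, $(x,w)\sim_a(y,v)$ if and only if $x\sim_ay$ and $w\approx_av$.

The initial model is 1-uniform. In an $r$-uniform model, let $(x,w)$ be a state with $|x|>r$. Child $a$ considers both $(x-a,w)$ and $(x\cup\{a\},w)$ possible. All basic formulas are therefore false there.

We claim that, for every discreet $\psi$ and every $r$-uniform model:

(i) the truth of $\psi$ at states $(x,w)$ with $|x|\ge r+d(\psi)$ depends only on $w$;

(ii) the update by $\psi$ is $(r+d(\psi))$-uniform.

First, (i) implies (ii). Among the states with $|x|\ge r+d(\psi)$, EDPAL keeps all or none, and ADPAL cuts no link. For each history, DPAL gives positive copies to all of these states or to none, and Lemma 2.2(1) supplies the relations $\approx_a$.

We prove (i) by induction on $\psi$, for all models and all $r$ at once. Basic formulas were treated above, and the Boolean cases are immediate.

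Let $\psi$ be $K_a\chi$ or $K_a^\infty\chi$, and let $|x|\ge r+d(\chi)+1$. Every state $(y,v)$ that is $a$-related to $(x,w)$ has $|y|\ge r+d(\chi)$. The histories that occur are exactly those with $w\approx_av$, and the truth of $\chi$ depends only on $v$. The depth of $a$ depends only on $w$, so (i) follows.

Let $\psi=[\chi]\eta$. By the induction hypothesis for $\chi$, its truth at the states in question depends only on $w$, and its update is $(r+d(\chi))$-uniform. Apply the induction hypothesis for $\eta$ in that update, using $d(\psi)=d(\chi)+d(\eta)$.

By (ii), the model $N_i$ is $r$-uniform for $r=1+e_1+\dots+e_i$, which gives part (1). Part (2) is vacuous if $r>k$. Otherwise, the actual state $(s,[i])$ shows that $[i]\in W$, and part (2) follows from uniformity. Finally, if the total depth is at most $k-2$, then $|s|>r$, so no child is informed. ∎
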